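\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,amssymb,algorithm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\AR}{\widetilde{R}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\ii}{\mathrm{i}}

\title{On the Optimality of Sparse Representations for the Approximation of Matrix Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix product is commonly approximated by reducing its inner dimension and then computing the smaller product exactly. We ask whether tolerating error in this last step can lower the exponent of its cost. We show that it cannot, for every bilinear approximation that leaves one of the three indices of the product unmixed. This class contains subset selection, random projection, and the reweighting of each rank-one term by an arbitrary linear operator. On Gaussian inputs, the fraction of the product's squared norm that such an approximation recovers is at most the fraction of the exact cost that it spends. Adapting the approximation to the data changes this appreciably only if its description is about as long as the smallest of the three matrices. It follows that, in this class, the standard error bound $\norm{A}\norm{B}/\sqrt{k}$ has the same exponent as exact multiplication with inner dimension $k$. For two other standard error bounds we reach the same conclusion for all randomized division-free programs, with no structural hypothesis.
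\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{M}{uch} of randomized linear algebra rests on the premise that an approximate answer is cheaper than an exact one. For the product of $A\in\R^{m\times n}$ and $B\in\R^{n\times p}$, the usual way to obtain this saving is to shorten the inner dimension from $n$ to about $k$. Sampling~\cite{dkm} and random projection~\cite{sarlos} both give an estimate $\widetilde{AB}$ with
\begin{equation}
\label{eq:frob}
\E\norm{AB-\widetilde{AB}}^2\le k^{-1}\norm{A}^2\norm{B}^2 .
\end{equation}
(Norms are Frobenius norms, $A_t$ is a column of $A$, and $B^t$ is a row of $B$.) A product with inner dimension $\Or(k)$ remains, and it is computed exactly.

Belabbas and Wolfe~\cite{bw} treated this as a problem of sparse representation, with the aim of minimizing the number of operations. They considered the sums $\sum_{t\in J}w_tA_tB^t$, found the best weights from the matrix $Q=(A^TA)\odot(BB^T)$, where $\odot$ is the entrywise product, and gave rules for choosing $J$ from the data. However, the number of terms is only a proxy for the number of operations. Fast multiplication evaluates many terms jointly through cancellation, and an algorithm that may distort every term has far more cancellations available to it. The distorted sum might be cheaper than any exact product of comparable accuracy.

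In this paper, we rule this out for a large class of approximations, which we call \emph{aligned}. For $n\times n$ Gaussian matrices, we prove that an aligned approximation of tensor rank $r$, selected from $e^\beta$ candidates with full knowledge of the data, satisfies
\begin{equation}
\label{eq:intro}
\frac{\E\norm{AB-\widetilde{AB}}^2}{\E\norm{AB}^2}
\ \ge\ 1-\frac{r^{3/\omega}}{n^3}-\frac{\sqrt{24\beta}}{n},
\end{equation}
where $\omega$ is the exponent of matrix multiplication. When $\beta=o(n^2)$, recovering even one percent of the product therefore costs $\Omega(n^\omega)$. We deduce that reducing the inner dimension and multiplying exactly attains the optimal exponent for~\eqref{eq:frob} among aligned methods, for every $k$.

Two further guarantees are standard. Uniform sampling gives a bound in terms of the quadratic form of~\cite{bw},
\begin{equation}
\label{eq:Q}
\E\norm{AB-\widetilde{AB}}^2\le \frac nk\tr Q
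=\frac nk\sum_{t}\norm{A_t}^2\norm{B^t}^2 ,
\end{equation}
and a Johnson--Lindenstrauss projection gives, for all $i$ and $j$,
\begin{equation}
\label{eq:JL}
\E\,(AB-\widetilde{AB})_{ij}^2\le k^{-1}\norm{A^i}^2\norm{B_j}^2 .
\end{equation}
For each of these we determine the optimal exponent among \emph{all} randomized division-free programs. We do not settle~\eqref{eq:frob} for approximations that are not aligned; Section~\ref{sec:general} gives our partial results on these.

The lower bounds for approximate multiplication known to us are of other kinds. Some concern the size of a sketch~\cite{cw,cnw,op}. Uffenheimer and Weinstein~\cite{uw} bound the accuracy obtainable from one convolution in an abelian group, and Hirahara and Shimizu~\cite{hs} treat finite fields, with error measured by the number of wrong entries. One can also round an approximate product of $0/1$ matrices to the exact one. That argument reaches only inner dimension $\sqrt k$, whereas the algorithms pay for inner dimension $k$.

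Closer to our work is the algebraic theory of inexact multiplication. Bini~\cite{bini} showed that the exponent is unchanged if the error tends to zero at a fixed matrix size, and Sch\"onhage~\cite{schonhage} treated products with missing entries. Cohn and Umans~\cite{cu} allowed a nonzero weight on each scalar product, and Karppa and Kaski~\cite{kk} allowed scalar products to be omitted. Alman and Zhang~\cite{az} studied tensors that are merely correlated with matrix multiplication. Recently, the proof of $\omega\le9/4$ by OpenAI~\cite{openai} introduced a way to separate tensors that share a group of variables; it is developed further in~\cite{li,dlsw}. With it, Li~\cite[Thm.~2.11]{li} showed that any $V$ of the scalar products, with arbitrary nonzero weights, cost at least $V^{\omega/3}$. This is the closest earlier result, and we use the same separation. We extend Li's bound from scalar weights to operator weights, under which no scalar product need be reproduced on its own. We then relate it to Euclidean error by a lower-tail inequality that holds uniformly over all such weights.

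Section~\ref{sec:background} recalls what we need about exact multiplication. Section~\ref{sec:model} defines aligned approximations and isolates two questions about them. Section~\ref{sec:main} answers both and derives the lower bounds. We end with the matching algorithms and a discussion of the remaining case.

\section{Exact Multiplication Via Asymptotic Rank}
\label{sec:background}

\subsection{Rank and Degeneration}

A \emph{tensor} is a trilinear form over $\C$. A bilinear map $\Phi$ is identified with the tensor $\langle\Phi(A,B),C\rangle$. The rank $R(T)$ is the least number of products of three linear forms that sum to $T$. A straight-line program for $\Phi$ needs at least $R(\Phi)/2$ multiplications and divisions~\cite[Ch.~14]{bcs}. The \emph{asymptotic rank} is
\[
\AR(T)=\lim_{N\to\infty}R(T^{\otimes N})^{1/N}\le R(T).
\]

We say that $T$ \emph{degenerates} to $T'$ if $T'$ is a limit of tensors obtained from $T$ by linear substitutions in its three groups of variables. This relation is transitive and respects direct sums and tensor products. Asymptotic rank does not increase under degeneration, and
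\begin{equation}
\label{eq:strassen}
\AR(T^{\oplus q})=q\,\AR(T),\qquad \AR(T^{\otimes N})=\AR(T)^N ;
\end{equation}
see~\cite{strassen} and~\cite[Chs.~15 and~20]{bcs}.

The product of a $u\times d$ and a $d\times v$ matrix is the tensor
\begin{equation}
\label{eq:mm}
\langle u,d,v\rangle=\sum_{t=1}^d x_t^TZy_t ,
\end{equation}
where $Z$ is a $u\times v$ matrix of variables and $x_t,y_t$ are vectors of variables. Let $\MM(u,d,v)$ denote its asymptotic rank. This function is symmetric, and $\MM(n,n,n)=n^\omega$. More generally, $\MM(n,k,n)=n^{\omega(1,\kappa,1)}$ for $k=n^\kappa$, where $\omega(1,\kappa,1)$ is the exponent of rectangular multiplication. These exponents also govern the total number of operations over $\R$.

Sizes multiply under tensor products of the tensors~\eqref{eq:mm}. Symmetrization gives
\begin{equation}
\label{eq:sym}
\MM(a,q,b)\ge(aqb)^{\omega/3},
\end{equation}
and multiplication by blocks gives
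\begin{equation}
\label{eq:tile}
\MM(u,d,v)\le\lceil u/a\rceil\lceil d/q\rceil\lceil v/b\rceil\,\MM(a,q,b).
\end{equation}

\subsection{Separating Shared Variables}

\begin{Lemma}[{Separation~\cite[Prop.~3.1]{openai}}]
\label{lem:sep}
Let $T=\sum_{t=1}^qT_t(x_t,y_t,Z)$, where the groups of variables $x_1,\dots,x_q,y_1,\dots,y_q$ are disjoint. Then $T^{\oplus5q}$ degenerates to
\[
\bigoplus_{t=1}^q\bigl(T_t\otimes\langle1,q,1\rangle\bigr),
\]
in which each summand has its own copy of $Z$.
\end{Lemma}

For convenience we recall the construction of~\cite{openai}. Let $\zeta$ be a primitive $5q$-th root of unity, and let $g,s,s'$ range over $1,\dots,q$. In copy $c$ of $T$, replace $Z$, $x_t$ and $y_t$ by
\[
\sum_g\zeta^{2cg}Z_g,\quad \sum_s\zeta^{c(s-t)}x_{t,s},\quad \sum_{s'}\zeta^{-c(s'+t)}y_{t,s'} .
\]
Summing over $c$ keeps exactly the terms with $s-s'=2(t-g)$. Now scale $Z_g$, $x_{t,s}$ and $y_{t,s'}$ by $\varepsilon$ to the powers $g^2$, $ts-t^2$ and $-ts'$. A surviving term is scaled by $\varepsilon^{(g-t)^2}$, so only those with $g=t$ and $s=s'$ remain as $\varepsilon\to0$.

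\section{Aligned Approximation of Matrix Products}
\label{sec:model}

Any bilinear map $\Phi:\R^{m\times n}\times\R^{n\times p}\to\R^{m\times p}$ has an expansion
\[
\langle\Phi(A,B),C\rangle=\sum\phi(i,i';t,t';j,j')\,A_{it}B_{t'j}C_{i'j'} .
\]
For the exact product, $\phi$ is one when all three pairs of indices agree, and zero otherwise. We call $\Phi$ \emph{aligned in the inner index} if $1,\dots,n$ can be ordered so that $\phi=0$ whenever $t$ comes after $t'$. In particular, this holds if $\phi=0$ whenever $t\ne t'$. Alignment in the row index $(i,i')$ and in the column index $(j,j')$ is defined in the same way. We call $\Phi$ \emph{aligned} if it is aligned in at least one index. Nothing is assumed about the other two, or about how $\Phi$ is evaluated.

The weighted sums of~\cite{dkm,bw} are aligned in the inner index. So is the linear estimator in Pagh's compressed multiplication~\cite{pagh}, which hashes each term $A_tB^t$. A sketch $AW^TWB$ mixes the inner index, but it is aligned in the row index. Any rule that omits or reweights scalar products is aligned in all three.

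One notation covers the three cases. Write $\langle AB,C\rangle$ in the form~\eqref{eq:mm}, with $t$ running over the aligned index. Up to transposing vectors, $(x_t,Z,y_t)$ is $(A_t,C,B^t)$, $(A^t,B,C^t)$ or $(C_t,A,B_t)$, and $(u,d,v)$ is a permutation of $(m,n,p)$. After reordering,
\begin{equation}
\label{eq:aligned}
\langle\Phi(A,B),C\rangle=\sum_{t\le t'}x_t^T\,\W_{tt'}(Z)\,y_{t'}
\end{equation}
for linear operators $\W_{tt'}$ on $\R^{u\times v}$. We call $\W_t:=\W_{tt}$ the \emph{weights} of $\Phi$, and define its \emph{volume} as
\[
\vol(\Phi):=\sum_{t=1}^d\rank\W_t\ \le\ mnp .
\]
If several indices are aligned, we fix any one of them.

Two cases indicate what is at stake. First, let $\Phi$ be a sum of $k$ terms $w_tA_tB^t$ with nonzero scalar weights. Its volume is $mkp$, and rescaling the columns of $A$ turns it into an exact product of that size. Second, let $\Phi(A,B)=\sum_t\W_t^*(A_tB^t)$, where the $\W_t$ are unrelated small perturbations of the identity. The volume is now $mnp$ and the error is small. But every scalar product may leak into every output, and the perturbations cannot be undone one by one, because only their sum is available.

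Two questions therefore have to be answered:
\begin{description}
\item[Cost]~\\ How much volume can $r$ multiplications provide?
\item[Accuracy]~\\ How often can a map of small volume be accurate?
\end{description}
The first is algebraic. The second calls for an exponential probability bound, since an adaptive method may search through exponentially many maps.

\section{Solving the Cost--Accuracy Problem}
\label{sec:main}

We begin with the test ensemble of~\cite{bw}, in which $A$ and $B$ have independent standard Normal entries. We call such a pair \emph{Gaussian}. It has $\E\norm{AB}^2=mnp$. Put $\sigma=m+n+p$.

\begin{Theorem}
\label{th:main}
Let $\F$ be a finite nonempty family of aligned maps, each of asymptotic rank at most $r$. Put $\beta=\ln|\F|$ and
\[
\gamma=\min\left\{1,\ \frac{r}{\MM(m,n,p)},\ \frac{r^{3/\omega}}{mnp}\right\}.
\]
Then, for Gaussian $A$ and $B$,
\[
\frac{\E\min_{\Phi\in\F}\norm{AB-\Phi(A,B)}^2}{mnp}
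\ \ge\ 1-\gamma-\sqrt{\frac{8\beta\sigma}{mnp}} .
\]
\end{Theorem}

The minimum is inside the expectation, so the choice of $\Phi$ may depend on the data in any way, and is not charged for. The square case gives~\eqref{eq:intro}. With a single map, equality holds when $\Phi$ multiplies the leading $a\times a$ blocks of $A$ and $B$: then $r=a^\omega$ and the expected squared error is $mnp-a^3$.

\begin{IEEEproof}
By Lemma~\ref{lem:cost} below, every $\Phi\in\F$ has $\vol(\Phi)\le\gamma\,mnp$. Let $\mu$ be the expected minimum, and let $0<\theta\le1/\sigma$. Jensen's inequality and Lemma~\ref{lem:acc} below give
\begin{align*}
e^{-\theta\mu/2}&\le\sum_{\Phi\in\F}\E\, e^{-\theta\norm{AB-\Phi(A,B)}^2/2}\\
&\le\exp\Bigl(\beta-\frac\theta2(1-\theta\sigma)(1-\gamma)\,mnp\Bigr).
\end{align*}
Hence
\[
\mu\ge(1-\gamma)\,mnp-\theta\sigma\,mnp-2\beta/\theta .
\]
This also holds for $\theta>1/\sigma$, where the right side is negative. Taking the supremum over $\theta>0$ proves the theorem.
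\end{IEEEproof}

The two lemmas just used answer the two questions of Section~\ref{sec:model}.

\begin{Lemma}
\label{lem:cost}
If $\Phi$ is aligned and $\AR(\Phi)\le r$, then
\[
\vol(\Phi)\le r^{3/\omega}
\quad\text{and}\quad
\frac{\vol(\Phi)}{mnp}\le\frac{r}{\MM(m,n,p)} .
\]
\end{Lemma}

\begin{Lemma}
\label{lem:acc}
If $\Phi$ is aligned, $A$ and $B$ are Gaussian, and $\theta>0$, then
\begin{multline*}
\E\exp\Bigl(-\frac\theta2\norm{AB-\Phi(A,B)}^2\Bigr)\\
\le\exp\Bigl(-\frac\theta2(1-\theta\sigma)\bigl(mnp-\vol(\Phi)\bigr)\Bigr).
\end{multline*}
\end{Lemma}

\subsection{Bounding the Volume by the Cost}

When $\Phi$ only reweights scalar products, the first inequality of Lemma~\ref{lem:cost} is the bound of Li~\cite{li}. To treat a general weight, we first find an exact outer product inside it. The argument is the one familiar from generic initial ideals. A \emph{diagram} is a set $\Lambda\subseteq\{1,\dots,u\}\times\{1,\dots,v\}$ that is closed under decreasing either coordinate.

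\begin{Lemma}
\label{lem:borel}
For every linear operator $\W$ on $\R^{u\times v}$ there is a diagram $\Lambda$ with $|\Lambda|=\rank\W$ such that the tensor $x^T\W(Z)y$ degenerates to $\langle a,1,b\rangle$ for every $(a,b)\in\Lambda$.
\end{Lemma}

\begin{IEEEproof}
Let $F\subseteq\C^{u\times v}$ be the complexified range of $\W$, viewed as a point of a Grassmannian. The pairs $(G,H)$ of invertible upper triangular matrices form a connected solvable group, which acts by $M\mapsto GMH^T$. The closure of the orbit of $F$ is a nonempty invariant projective variety. By Borel's fixed point theorem~\cite[Thm.~10.4]{borel}, it contains a fixed subspace $F_0$.

The diagonal pairs act on the matrix units $E_{ij}$ by distinct characters. Hence $F_0$ is spanned by the $E_{ij}$ with $(i,j)$ in some set $\Lambda$, and $|\Lambda|=\dim F$. Invariance under the elementary upper triangular matrices shows that $\Lambda$ is a diagram.

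The Zariski and Euclidean closures of an orbit agree. So there are subspaces $F_\nu$ in the orbit, and matrices $M^\nu_{ij}\in F_\nu$, with $M_{ij}^\nu\to E_{ij}$ for $(i,j)\in\Lambda$. Each tensor $\sum_{\Lambda}z_{ij}\,x^TM^\nu_{ij}y$ arises from $x^T\W(Z)y$ by linear substitutions, and their limit is $\sum_\Lambda x_iz_{ij}y_j$. If $(a,b)\in\Lambda$, we set $x_i=0$ for $i>a$ and $y_j=0$ for $j>b$, which leaves $\langle a,1,b\rangle$.
\end{IEEEproof}

Different weights require different substitutions in $Z$, so Lemma~\ref{lem:borel} cannot be applied to all the terms of~\eqref{eq:aligned} at once. Lemma~\ref{lem:sep} removes this obstacle.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:cost}]
Put $V=\vol(\Phi)$, and assume $V>0$. In~\eqref{eq:aligned}, scale $x_t$ by $\varepsilon^{-t}$ and $y_t$ by $\varepsilon^t$, and let $\varepsilon\to0$. This degenerates $\Phi$ to
\begin{equation}
\label{eq:diag}
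T=\sum_{t=1}^dx_t^T\W_t(Z)y_t ,
\end{equation}
so $\AR(T)\le r$.

Let $\Lambda_t$ be a diagram for $\W_t$ as in Lemma~\ref{lem:borel}, and let $q(a,b)$ count the indices $t$ with $(a,b)\in\Lambda_t$. Then $\sum_{a,b}q(a,b)=V$. Also $\sum_{a,b}1/(ab)=H_uH_v$, where $H_u\le1+\ln u$ is the harmonic number. Hence some pair $(a,b)$, with $q=q(a,b)$, satisfies
\begin{equation}
\label{eq:box}
aqb\ge V/(H_uH_v).
\end{equation}

Keep these $q$ terms of $T$, setting the other $x_t$ to zero, and apply Lemma~\ref{lem:sep}. The resulting summands have no variables in common, so Lemma~\ref{lem:borel} applies to each separately. Each of them degenerates to $\langle a,1,b\rangle\otimes\langle1,q,1\rangle=\langle a,q,b\rangle$. Thus $T^{\oplus5q}$ degenerates to $\langle a,q,b\rangle^{\oplus q}$, and~\eqref{eq:strassen} gives
\begin{equation}
\label{eq:five}
\MM(a,q,b)\le5r .
\end{equation}
We now use~\eqref{eq:sym} and~\eqref{eq:tile}, noting that each ceiling in~\eqref{eq:tile} is at most twice its argument. Together with~\eqref{eq:box}, they yield
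\begin{equation}
\label{eq:lossy}
V\le H_uH_v\min\left\{(5r)^{3/\omega},\ \frac{40\,r\,udv}{\MM(u,d,v)}\right\}.
\end{equation}

It remains to remove the extra factors. The tensor $T^{\otimes N}$ again has the form~\eqref{eq:diag}, with sizes $(u^N,d^N,v^N)$ and weights $\W_{t_1}\otimes\dots\otimes\W_{t_N}$. Its volume is $V^N$ and its asymptotic rank is at most $r^N$. Apply~\eqref{eq:lossy} to it, take $N$th roots, and let $N\to\infty$. Since $H_{u^N}H_{v^N}=\Or(N^2)$, both inequalities follow.
\end{IEEEproof}

Relations~\eqref{eq:box} and~\eqref{eq:five} have a direct meaning. For every aligned map, some exact product of submatrices has at most five times its asymptotic rank, and at least its volume up to two logarithmic factors.

\subsection{Bounding the Accuracy by the Volume}

The weights may have arbitrarily large norms, so concentration of the error about its mean does not give Lemma~\ref{lem:acc}. We work instead with the characteristic function of the error tensor, which treats the three groups of variables alike. It is a Gaussian analogue of the bias that defines analytic rank~\cite{gw,lovett}. It lets us reduce to the case in which all the terms carry the same orthogonal projection.

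\begin{Lemma}
\label{lem:proj}
Let $X\in\R^{u\times d}$ and $Y\in\R^{d\times v}$ be Gaussian, and put $\sigma=u+d+v$. Let $P$ be an orthogonal projection of rank $\rho$ on $\R^{u\times v}$. Then, for $\theta>0$,
\[
\E\, e^{-\theta\norm{P(XY)}^2/2}\le e^{-\theta(1-\theta\sigma)d\rho/2}.
\]
\end{Lemma}

\begin{IEEEproof}
Let $s_1,s_2,\dots$ be the singular values of the linear map $\mathcal L_Y:X\mapsto P(XY)$. Integrating over $X$ shows that the left side equals $\E\, e^{-g(Y)^2/2}$, where
\[
g(Y)=\Bigl(\sum_j\ln(1+\theta s_j^2)\Bigr)^{1/2}.
\]
The function $s\mapsto\sqrt{\ln(1+s^2)}$ is $1$-Lipschitz, because $\ln(1+s^2)\ge s^2/(1+s^2)$. The vector of singular values is a $1$-Lipschitz function of a matrix, and $\norm{\mathcal L_Y-\mathcal L_{Y'}}\le\sqrt u\,\norm{Y-Y'}$. Hence $g$ is $\sqrt{\theta u}$-Lipschitz.

We apply Herbst's argument to $g^2$ (cf.~\cite{ams}). Let $\psi(\tau)=\ln\E\, e^{-\tau g^2}$. The Gaussian logarithmic Sobolev inequality $\operatorname{Ent}(f^2)\le2\E\norm{\nabla f}^2$, with $f=e^{-\tau g^2/2}$, gives
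\[
\tau\psi'(\tau)-\psi(\tau)\le-2\tau^2\theta u\,\psi'(\tau).
\]
This says that $(\tau^{-1}+2\theta u)\psi(\tau)$ is nonincreasing for $\tau>0$. Its limit at zero is $-\E g^2$, and therefore
\begin{equation}
\label{eq:herbst}
\psi(1/2)\le-\frac{\E g^2}{2(1+\theta u)} .
\end{equation}

Next, $\mathcal L_Y\mathcal L_Y^*=PSP$, where $S$ is right multiplication by $Y^TY$. The Wishart moments are $\E S=dI$ and $\E S^2=d(d+v+1)I$. Using $\ln(1+s)\ge s-s^2/2$ for $s\ge0$, and $\tr((PSP)^2)\le\tr(PS^2P)$, we get
\[
\E g^2\ge\theta d\rho\bigl(1-\theta(d+v+1)/2\bigr).
\]
Insert this in~\eqref{eq:herbst}. The lemma follows, since $(1-\xi)/(1+\eta)\ge1-\xi-\eta$ for $\xi,\eta\ge0$, and $u+(d+v+1)/2\le\sigma$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:acc}]
For independent standard Normal vectors $x,y$, a fixed vector $w$ and a fixed matrix $M$, we have
\begin{align}
\E\, e^{\ii\sqrt\theta\,\langle w,y\rangle}&=e^{-\theta\norm{w}^2/2},\label{eq:cf1}\\
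\E\, e^{\ii\sqrt\theta\,x^TMy}&=D(M)^{-1/2},\label{eq:cf2}
\end{align}
where $D(M):=\det(I+\theta MM^T)$.

Let $C$ be a third independent standard Normal matrix. Stack the vectors $x_t$ of~\eqref{eq:aligned} into $x$, and the $y_t$ into $y$. Then
\[
\langle AB-\Phi(A,B),C\rangle=x^TM(Z)\,y ,
\]
where $M(Z)$ is block upper triangular, with diagonal blocks $M_t=Z-\W_t(Z)$. We compute the characteristic function of this form in two ways. Integrating first over $C$, by~\eqref{eq:cf1}, gives the expectation $\mathcal E$ that we wish to bound. Integrating first over $x$ and $y$, by~\eqref{eq:cf2}, gives $\mathcal E=\E\, D(M(Z))^{-1/2}$.

By the Cauchy--Binet formula,
\[
D(M)=\sum_{|I|=|J|}\theta^{|I|}\det(M_{I,J})^2 .
\]
Retain only the terms in which $I$ and $J$ have equally many elements in every block. These submatrices are block triangular with square diagonal blocks, so their determinants factor. This shows that $D(M(Z))\ge\prod_tD(M_t)$. H\"older's inequality now gives
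\begin{equation}
\label{eq:holder}
\mathcal E\le\prod_{t=1}^d\Bigl(\E\, D(M_t)^{-d/2}\Bigr)^{1/d}.
\end{equation}

Fix $t$, and let $X,Y$ be as in Lemma~\ref{lem:proj} and independent of $Z$. Apply~\eqref{eq:cf2} once for each of the $d$ columns of $X$, and then apply~\eqref{eq:cf1} to $Z$:
\begin{align*}
\E\, D(M_t)^{-d/2}&=\E\exp\bigl(\ii\sqrt\theta\,\langle XY,(I-\W_t)(Z)\rangle\bigr)\\
&=\E\exp\Bigl(-\frac\theta2\norm{(I-\W_t)^*(XY)}^2\Bigr).
\end{align*}
Let $P_t$ be the orthogonal projection onto $\ker\W_t$. Then $P_t(I-\W_t)^*=P_t$, so the last norm is at least $\norm{P_t(XY)}$. By Lemma~\ref{lem:proj} and~\eqref{eq:holder},
\[
\mathcal E\le\exp\Bigl(-\frac\theta2(1-\theta\sigma)\sum_t\rank P_t\Bigr).
\]
Finally, $\sum_t\rank P_t=mnp-\vol(\Phi)$.
\end{IEEEproof}

\subsection{The Cost of Worst-Case Guarantees}

We now return to the guarantees of Section~\ref{sec:intro}. Each of them forces a constant relative error on a Gaussian product whose inner dimension is proportional to $k$, and Theorem~\ref{th:main} applies to that product.

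\subsubsection{Adaptive Choice of Approximation}

An \emph{aligned scheme} with parameters $(r,\beta)$ first draws a family $\F$ of at most $e^\beta$ aligned maps of rank at most $r$, independently of the input. It then inspects $A$ and $B$, selects $\Phi\in\F$ by any rule, and returns $\Phi(A,B)$. A non-adaptive method has $\beta=0$. Any rule that selects $k$ terms and stores their weights in $\Or(\log n)$ bits each has $\beta=\Or(k\log n)$. In finite precision, this covers the determinantal and greedy rules of~\cite{bw}.

\begin{Theorem}
\label{th:adaptive}
Let $2\le k\le n$, and suppose that an aligned scheme satisfies~\eqref{eq:frob} for all $A$ and $B$. If $\beta\le\min\{mk,kp,mp\}/1152$, then
\[
r\ge\MM(m,k,p)/12 .
\]
\end{Theorem}

\begin{IEEEproof}
Let $h=\lfloor k/2\rfloor$, so that $k\le3h$. Take Gaussian matrices of sizes $m\times h$ and $h\times p$, and pad them with zeros. Restricting a map to such inputs preserves alignment and does not increase rank. By~\eqref{eq:frob}, the expected squared error is at most $(mh)(hp)/k\le mhp/2$. Some realization of $\F$ therefore has expected minimum squared error at most $mhp/2$. Moreover,
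\[
\frac{mhp}{m+h+p}\ge\frac{\min\{mk,kp,mp\}}{9}\ge128\beta .
\]
Theorem~\ref{th:main} gives $\frac12\ge1-r/\MM(m,h,p)-\frac14$. We conclude by~\eqref{eq:tile}, which gives $\MM(m,k,p)\le3\MM(m,h,p)$.
\end{IEEEproof}

For square matrices the restriction on $\beta$ is necessary up to a logarithm, since a longer description can contain the answer itself. To see this, choose $(i,t,j)$ to maximize the modulus of $z=A_{it}B_{tj}$; if $z=0$, then $AB=0$. The nuclear norm of $AB$ is at most $\norm A\norm B$, so its best rank-$k$ approximation $G$ has error at most $\norm A\norm B/(2\sqrt k)$. Also $\norm{G/z}\le n^2$. Hence $G/z$ lies within $1/(2\sqrt k)$ of a member $G_0$ of a fixed net with $e^{\Or(nk\log n)}$ elements. The map $(A,B)\mapsto A_{it}B_{tj}G_0$ is aligned and has rank one. Since $|z|\le\norm A\norm B$, selecting it achieves~\eqref{eq:frob}.

\subsubsection{Arbitrary Division-Free Programs}

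A \emph{randomized division-free program} is a probability distribution on straight-line programs that use additions, subtractions, multiplications and real constants. Its outputs may have any degree. We count only the multiplications in which neither factor is a constant.

\begin{Theorem}
\label{th:programs}
Let $4\le k\le n$. Suppose that a randomized division-free program uses at most $L$ multiplications. If it satisfies~\eqref{eq:Q} for all $A$ and $B$, or satisfies~\eqref{eq:JL} for all $A$ and $B$, then
\[
L\ge\MM(m,k,p)/28 .
\]
\end{Theorem}

\begin{IEEEproof}
Let $F(A,B)$ be the output. Either guarantee shows, for each fixed $A$ and $B$, that $F(A,0)=F(0,B)=0$ almost surely. Taking all rational inputs, we see that almost surely these hold as polynomial identities. Hence
\[
\Phi(A,B):=\lim_{\varepsilon\to0}\varepsilon^{-2}F(\varepsilon A,\varepsilon B)
\]
exists and is the part of $F$ of bidegree $(1,1)$. Both guarantees are homogeneous, so by Fatou's lemma $\Phi$ satisfies the same guarantee as $F$.

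The part of bidegree $(1,1)$ of a product $fg$ is
\[
f_{10}g_{01}+f_{01}g_{10}+f_{00}g_{11}+f_{11}g_{00}.
\]
By induction along the program, all such parts lie in the span of $2L$ products of a linear form in $A$ with a linear form in $B$. Thus $R(\Phi)\le2L$.

Next we show that $\Phi$ is almost surely aligned. Take the matrix units $A=E_{it}$ and $B=E_{t'j}$. If $t\ne t'$, then $AB=0$ and $\tr Q=0$, so~\eqref{eq:Q} forces $\Phi(A,B)=0$. Under~\eqref{eq:JL}, every row $i'\neq i$ of $\Phi(A,B)$ must vanish, for all $t$ and $t'$. So almost surely, $\phi=0$ whenever $t\ne t'$ in the first case, and whenever $i\ne i'$ in the second.

Let $h=\lfloor k/4\rfloor$ and $\ell=\lfloor n/h\rfloor$, so that $k\le7h$ and $\ell\ge n/(2h)$. Take Gaussian $A'\in\R^{m\times h}$ and $B'\in\R^{h\times p}$. Form $A$ from $\ell$ adjacent copies of $A'/\ell$, form $B$ from $\ell$ stacked copies of $B'$, and pad both with zeros. Then $AB=A'B'$. In either case $\Phi(A,B)$ is an aligned map of $(A',B')$, of rank at most $2L$.

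Under~\eqref{eq:Q}, the expected squared error is at most $(n/(k\ell))\,mhp$. Under~\eqref{eq:JL}, it is at most $(h/k)\,mhp$. Both are at most $mhp/2$. Theorem~\ref{th:main}, applied to a suitable realization of $\Phi$, now gives $2L\ge\MM(m,h,p)/2$. We conclude by~\eqref{eq:tile}.
\end{IEEEproof}

\section{Matching Algorithms and Complexity}

\subsection{The Optimal Exponents}

The lower bounds are matched by the following known procedure~\cite{dkm,sarlos}.

\begin{algorithm}
\caption{Reduction Followed by Exact Multiplication}
\label{alg}
Given $A\in\R^{m\times n}$, $B\in\R^{n\times p}$ and $k\le n$:
\begin{enumerate}
\item For~\eqref{eq:Q}, let $W$ consist of $k$ independent uniformly chosen rows of $\sqrt{n/k}\,I$. For~\eqref{eq:frob} or~\eqref{eq:JL}, let $W$ be $2k\times n$, with independent centered Normal entries of variance $1/(2k)$.
\item Compute $AW^T$ and $WB$.
\item Return their exact product.
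\end{enumerate}
\end{algorithm}

With the first choice of $W$, the expected squared error is $(n\tr Q-\norm{AB}^2)/k$. With the second, entry $(i,j)$ is unbiased and has variance
\[
\bigl(\norm{A^i}^2\norm{B_j}^2+(AB)_{ij}^2\bigr)/(2k),
\]
which gives~\eqref{eq:JL}, and hence~\eqref{eq:frob}. The algorithm is division-free, non-adaptive and aligned. For $m=n=p$ and $k=n^\kappa$, fast rectangular multiplication carries it out in
\[
n^{\omega(1,\kappa,1)+o(1)}
\]
operations. By Theorem~\ref{th:adaptive}, this exponent is optimal for~\eqref{eq:frob} among aligned schemes with $\beta\le nk/1152$. By Theorem~\ref{th:programs}, it is optimal for~\eqref{eq:Q} and for~\eqref{eq:JL} among all randomized division-free programs.

None of our proofs depends on the value of $\omega$. A lower bound matching $\omega\le9/4$ has been announced; see the account in~\cite[Sec.~1.2.1]{report}. With that value,~\eqref{eq:intro} says that a single aligned map of rank $r$ recovers at most a fraction $r^{4/3}/n^3$ of a Gaussian product.

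\subsection{Approximations That Mix All Three Indices}
\label{sec:general}

Two bounds remain available without alignment. For any bilinear $\Phi$ and any of the three indices, the expansion~\eqref{eq:aligned} holds with the sum taken over all pairs $t,t'$. Draw an arc from $t$ to $t'\ne t$ when $\W_{tt'}\ne0$. Let $\chi(\Phi)$ be the least number of classes, over the three indices, in a partition of the vertices such that no class contains a directed cycle. The aligned maps are those with $\chi=1$.

\begin{Theorem}
\label{th:general}
For every bilinear $\Phi$ and Gaussian $A,B$,
\[
\E\norm{AB-\Phi(A,B)}^2\ge mnp-\chi(\Phi)\,\AR(\Phi)^{3/\omega}.
\]
Suppose that $\Phi(A,B)=L_3(L_1(A)L_2(B))$ for arbitrary real linear maps $L_1,L_2,L_3$, where $L_1(A)$ is $a\times q$ and $L_2(B)$ is $q\times b$. Then the same expectation is also at least $mnp-aqb$.
\end{Theorem}

\begin{IEEEproof}
The expectation is the squared distance between the coefficient arrays of $\Phi$ and of the exact product. It is therefore at least
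\[
\sum_t\norm{I-\W_t}^2\ge mnp-\sum_t\rank\W_t .
\]
Setting $x_t=y_t=0$ outside one class leaves an aligned map. By Lemma~\ref{lem:cost}, each class thus contributes at most $\AR(\Phi)^{3/\omega}$ to the last sum. This proves the first claim.

For the second, the array of $\Phi$ lies in the range of $P_1\otimes P_2\otimes P_3$, where these are orthogonal projections of ranks at most $aq$, $qb$ and $ab$. The projection of the exact array has squared norm
\[
\sum P_1(it,i't')\,P_2(tj,t'j')\,P_3(ij,i'j').
\]
This is the trace of a product of three matrices indexed by the pairs $(i,i')$, $(t,t')$ and $(j,j')$. It is therefore at most $\norm{P_1}\norm{P_2}\norm{P_3}\le aqb$.
\end{IEEEproof}

Thus a map of rank $n^{\omega-\delta}$ that recovers a constant fraction of a square Gaussian product must have $\chi=\Omega(n^{3\delta/\omega})$. Nor can such a saving come from placing linear sketches around one cheaper exact product. Whether a map of this kind exists remains open. The same question arises if divisions and comparisons are allowed in Theorem~\ref{th:programs}, because a program can then normalize its input before mixing the indices.

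\begin{thebibliography}{99}

\bibitem{dkm} P.~Drineas, R.~Kannan, and M.~W. Mahoney, ``Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication,'' \emph{SIAM J. Comput.}, vol.~36, pp.~132--157, 2006.

\bibitem{sarlos} T.~Sarl\'os, ``Improved approximation algorithms for large matrices via random projections,'' in \emph{Proc. FOCS}, 2006.

\bibitem{bw} M.-A. Belabbas and P.~J. Wolfe, ``On sparse representations of linear operators and the approximation of matrix products,'' arXiv:0707.4448, 2007.

\bibitem{cw} K.~L. Clarkson and D.~P. Woodruff, ``Numerical linear algebra in the streaming model,'' in \emph{Proc. STOC}, 2009.

\bibitem{cnw} M.~B. Cohen, J.~Nelson, and D.~P. Woodruff, ``Optimal approximate matrix product in terms of stable rank,'' arXiv:1507.02268, 2015.

\bibitem{op} O.~Ordentlich and Y.~Polyanskiy, ``Optimal quantization for matrix multiplication,'' preprint, 2024.

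\bibitem{uw} Y.~Uffenheimer and O.~Weinstein, ``(Approximate) matrix multiplication via convolutions,'' arXiv:2510.22193, 2025.

\bibitem{hs} S.~Hirahara and N.~Shimizu, ``Error-correction of matrix multiplication algorithms,'' in \emph{Proc. STOC}, 2025.

\bibitem{bini} D.~Bini, ``Relations between exact and approximate bilinear algorithms. Applications,'' \emph{Calcolo}, vol.~17, pp.~87--97, 1980.

\bibitem{schonhage} A.~Sch\"onhage, ``Partial and total matrix multiplication,'' \emph{SIAM J. Comput.}, vol.~10, pp.~434--455, 1981.

\bibitem{cu} H.~Cohn and C.~Umans, ``Fast matrix multiplication using coherent configurations,'' in \emph{Proc. SODA}, 2013.

\bibitem{kk} M.~Karppa and P.~Kaski, ``Probabilistic tensors and opportunistic Boolean matrix multiplication,'' in \emph{Proc. SODA}, 2019.

\bibitem{az} J.~Alman and H.~Zhang, ``Generalizations of matrix multiplication can solve the light bulb problem,'' in \emph{Proc. FOCS}, 2023.

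\bibitem{openai} OpenAI, ``An upper bound of 9/4 for the matrix multiplication exponent,'' preprint, github.com/openai/math, October 2026.

\bibitem{li} B.~Li, ``Semidirect sums of tensors and the matrix multiplication exponent,'' arXiv:2611.04175, 2026.

\bibitem{dlsw} M.~L. Do\u{g}an, V.~Lysikov, K.~Sakabe, and M.~Walter, ``Tensor value and the 9/4 bound for matrix multiplication,'' arXiv:2611.09716, 2026.

\bibitem{bcs} P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi, \emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem{strassen} V.~Strassen, ``The asymptotic spectrum of tensors,'' \emph{J. Reine Angew. Math.}, vol.~384, pp.~102--152, 1988.

\bibitem{pagh} R.~Pagh, ``Compressed matrix multiplication,'' \emph{ACM Trans. Comput. Theory}, vol.~5, no.~3, 2013.

\bibitem{borel} A.~Borel, \emph{Linear Algebraic Groups}, 2nd~ed. Springer, 1991.

\bibitem{gw} W.~T. Gowers and J.~Wolf, ``Linear forms and higher-degree uniformity for functions on $\mathbb F_p^n$,'' \emph{Geom. Funct. Anal.}, vol.~21, pp.~36--69, 2011.

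\bibitem{lovett} S.~Lovett, ``The analytic rank of tensors and its applications,'' \emph{Discrete Analysis}, 2019.

\bibitem{ams} S.~Aida, T.~Masuda, and I.~Shigekawa, ``Logarithmic Sobolev inequalities and exponential integrability,'' \emph{J. Funct. Anal.}, vol.~126, pp.~83--101, 1994.

\bibitem{report} ``Worst-case to average-case reductions for linear algebra: Optimal, simple, and general,'' arXiv:2612.21504, 2026.

\end{thebibliography}

\end{document}
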